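# The Hybrid $k$-Deck Problem: A Short Proof of the Single Trace Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid $k$-deck problem, a binary sequence of length $n$ must be recovered from the multiset of its length-$k$ subsequences and one subsequence obtained by deleting $t$ zeros, $1\le t<n$. We give a short, self-contained proof of the bounds of Gabrys and Milenkovic on the least sufficient $k$, denoted by $f(n,t)$. We show that $f(n,t)\le\min\{t+1,\lceil 3\sqrt{n\ln 2t}\,\rceil\}$, and that for sequences with $N-1$ ones, $n$ may be replaced by $N$. The original proof of the square-root bound quotes a theorem of Borwein, Erdélyi and Kós. Ours needs only Taylor's formula and one integral. For $t\le n/2$, we also prove $f(n,t)\ge\lfloor\log_2 t\rfloor+2$. The rounding is necessary at $(n,t)=(6,3)$, and may be dropped if $n\ge 2t+2$ or $t\ge18$.

## I. Introduction

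Listing all length-$k$ subsequences of a sequence, with multiplicities, produces its $k$-deck. Kalashnik [1] asked how large $k$ must be for the deck to identify every binary sequence of length $n$. Following the work in [2] and [3], the answer was shown to lie between $\exp(\Omega(\sqrt{\log n}))$ [4] and $O(\sqrt n)$ [5]. Recent results for restricted classes of sequences may be found in [6].

Motivated by nanopore sequencing, Gabrys and Milenkovic [7] introduced a hybrid problem in which the decoder also receives a long trace that lacks $t$ zeros. Their main result places the required $k$ between $\log t+2$ (for $t\le n/2$, and up to rounding) and $\min\{t+1,O(\sqrt{n(1+\log t)})\}$. The difficult part is the square-root bound. They prove it with $n$ replaced by $N$, the weight of the sequence plus one, for $t=N^\epsilon$ and $1/2<\epsilon<1$. This form does not follow from the bound of [5], as $N$ may be much smaller than $n$.

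The proof in [7] reduces the square-root bound to an estimate on the multiplicity of a polynomial's zero at $1$, which it quotes from [8]. One could instead quote Schur's inequality on positive roots [8, Theorem A], as is done for a related problem in [9, Lemma 11]. That route gives a better constant than ours. In both cases, the work lies inside the quoted theorem.

One standard way to prove such estimates is to build a test polynomial from Chebyshev-type kernels [8], [10]. The shortest version, a power of the Dirichlet kernel as in [11], gives $\sqrt N\log t$, and a more elaborate construction is needed to reach $\sqrt{N\log t}$. Another way is through the Erdős–Turán theorem. Its short proof in [12] moves the zeros to the unit circle, bounds their power sums and applies a smoothing argument.

The proof given here uses no test polynomial, no smoothing and no result on the distribution of zeros. A $k$-fold zero makes a polynomial small on an arc of length about $k/N$, while the logarithm of the modulus of a nonzero integer polynomial has nonnegative mean on the unit circle. Comparing these two facts gives the bound in one line, for every $t$.

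The underlying ideas have precedents. Smallness near a multiple zero is exploited in [8, Lemma 5.4] and [13], and appears in Taylor form in [14, Lemma 4.1]. Lower bounds for polynomials on short arcs are due to Borwein and Erdélyi [15], and a simple version by Nazarov and Peres [16, Lemma 3.1] is a discrete counterpart of our averaging step. Our contribution is to integrate the Taylor bound directly, so that no such intermediate result is needed. For the two easier bounds, we give condensed forms of the arguments in [7] and [2].

Section II contains the complete proof, summarized in Corollary 5, followed by a discussion of the rounding in the lower bound. Section III carries the upper bounds over to several traces.

## II. Problem Statement and Single Trace Bounds

Throughout, $1\le t<n$, $\log$ is taken to base two, and $wt(\mathbf x)$ is the number of ones in $\mathbf x$. An *asymmetric trace* of $\mathbf x$ is a sequence obtained from $\mathbf x$ by deleting zeros only.

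Let $n_{\mathbf x,\mathbf v}$ count the occurrences of $\mathbf v$ as a subsequence of $\mathbf x$, where the empty sequence occurs once. For $k\ge1$, write $\mathbf x\sim_k\mathbf y$ if $n_{\mathbf x,\mathbf v}=n_{\mathbf y,\mathbf v}$ for all $\mathbf v$ of length at most $k$. For sequences of length $n\ge k$, this is the same as having equal $k$-decks, since every occurrence of length $\ell\le k$ lies in $\binom{n-\ell}{k-\ell}$ members of the deck. For $k>n$, we take the $k$-deck to be the sequence itself.

Call distinct $\mathbf x,\mathbf y\in\{0,1\}^n$ *$(t,k)$-confusable* if $\mathbf x\sim_k\mathbf y$ and they have a common asymmetric trace of length $n-t$. Then $f(n,t)$ is the least $k\ge1$ for which no such pair exists.

Define the *level* of a zero to be the number of ones preceding it, and let $p_{\mathbf x}(z)$ be the sum of $z^{\text{level}}$ over all zeros of $\mathbf x$. A sequence is determined by its weight and this polynomial.

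**Example 1.** The sequences $\mathbf x=0110$ and $\mathbf y=1001$ have the same $2$-deck and the common trace $11$. Their zeros have levels $0,2$ and $1,1$, so $p_{\mathbf x}-p_{\mathbf y}=1+z^2-2z=(z-1)^2$.

The following claim, a form of the reduction in [7], shows that such a factor always appears.

**Claim 1.** *Let $\mathbf x,\mathbf y$ be $(t,k)$-confusable and let $N=wt(\mathbf x)+1$. There are integers $0\le a_r,b_r<N$ such that*
$$P(z)=\sum_{r=1}^t\big(z^{a_r}-z^{b_r}\big)$$
*is nonzero and divisible by $(z-1)^k$. In particular, $k<N$.*

*Proof:* Let $a_r$ and $b_r$ be the levels of the zeros deleted from $\mathbf x$ and $\mathbf y$, respectively. Deleting a zero changes neither the weight nor any other level. Hence the weights agree and $P=p_{\mathbf x}-p_{\mathbf y}\neq0$. A zero of level $a$ ends exactly $\binom aj$ occurrences of $1^j0$, so
$$p_{\mathbf x}(z)=\sum_{j\ge0}n_{\mathbf x,1^j0}\,(z-1)^j .$$
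The terms with $j<k$ are the same for $\mathbf x$ and $\mathbf y$. ∎

Both upper bounds come from the function $g(\theta)=P(e^{i\theta})/(2t)$. Its derivatives satisfy
$$g^{(j)}(\theta)=\frac{i^j}{2t}\sum_{r=1}^t\big(a_r^je^{ia_r\theta}-b_r^je^{ib_r\theta}\big),\qquad g(0)=\dots=g^{(k-1)}(0)=0. \tag{1}$$

**Theorem 1.** *For $1\le t<n$, one has $f(n,t)\le t+1$.*

*Proof:* For a $(t,t+1)$-confusable pair, (1) gives $\sum_r a_r^j=\sum_r b_r^j$ for $1\le j\le t$. By Newton's identities, the first $t$ power sums of $t$ numbers determine their elementary symmetric functions. Thus $\prod_r(z-a_r)=\prod_r(z-b_r)$ and $P=0$, a contradiction. ∎

For the lower bound we use the doubling construction of [2], in a form that also allows overlaps.

**Lemma 2.** *Let $\mathbf x\neq\mathbf y$ and $\mathbf x\sim_k\mathbf y$.*

*(i) If $\mathbf x$ has at most $t$ zeros and at most $n-t$ ones, then $f(n,t)>k$.*

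*(ii) If $\mathbf{ax}=\mathbf{xb}$, then $\mathbf{ay}\sim_{k+1}\mathbf{yb}$. In particular, $\mathbf{xy}\sim_{k+1}\mathbf{yx}$.*

*Proof:* Let $\mathbf a,\mathbf b$ be arbitrary, possibly empty, and let $\mathbf v$ have length at most $k+1$. Then $n_{\mathbf{axb},\mathbf v}$ is the sum of $n_{\mathbf a,\mathbf v_1}n_{\mathbf x,\mathbf v_2}n_{\mathbf b,\mathbf v_3}$ over all splittings $\mathbf v=\mathbf v_1\mathbf v_2\mathbf v_3$. Replacing $\mathbf x$ by $\mathbf y$ can change only the term with $\mathbf v_2=\mathbf v$, so
$$n_{\mathbf{axb},\mathbf v}-n_{\mathbf{ayb},\mathbf v}=n_{\mathbf x,\mathbf v}-n_{\mathbf y,\mathbf v}. \tag{2}$$
For (i), append a common suffix so that both sequences have $t$ zeros and $n-t$ ones. This preserves $\sim_k$ by (2), and $1^{n-t}$ is a common trace. For (ii), equation (2) gives $n_{\mathbf{ax},\mathbf v}-n_{\mathbf{ay},\mathbf v}=n_{\mathbf{xb},\mathbf v}-n_{\mathbf{yb},\mathbf v}$, and the first terms cancel. The last assertion is the case $\mathbf a=\mathbf b=\mathbf x$. ∎

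**Theorem 3.** *For $1\le t\le n/2$, one has $f(n,t)\ge\lfloor\log t\rfloor+2$.*

*Proof:* Let $s=\lfloor\log t\rfloor$. Start from $01\sim_1 10$ and apply the map $(\mathbf x,\mathbf y)\mapsto(\mathbf{xy},\mathbf{yx})$ a total of $s$ times. This gives distinct sequences related by $\sim_{s+1}$, each with $2^s$ zeros and $2^s$ ones. Since $2^s\le t\le n-t$, Lemma 2(i) applies. ∎

We now come to the square-root bound. Recall that the mean of $\ln|z-\alpha|$ over the unit circle is $\ln\max\{1,|\alpha|\}\ge0$. (For $|\alpha|\ne1$, integrate the series of $\ln(1-u)$ termwise, with $u=\alpha/z$ or $u=z/\alpha$. For $|\alpha|=1$, this is the integral $\int_0^\pi\ln(2\sin\varphi)\,d\varphi=0$.) The leading coefficient of $P$ is a nonzero integer, so factoring $P$ gives the familiar case of Jensen's inequality
$$\int_{-\pi}^{\pi}\ln|P(e^{i\theta})|\,d\theta\ge0. \tag{3}$$

**Theorem 4.** *Let $1\le t<n$. A sequence $\mathbf x\in\{0,1\}^n$ of weight $N-1$ is determined by any asymmetric trace of length $n-t$ together with its $k$-deck, provided that*
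$$k>\sqrt{\pi e\,N\ln 2t}.$$

*Proof:* Suppose that $\mathbf x$ belongs to a $(t,k)$-confusable pair, and put $\delta=k/(eN)<1$. We have $|g|\le1$ and, by (1), $|g^{(k)}|\le N^k$. Taylor's formula at $0$ and the inequality $k!\ge(k/e)^k$ give
$$|g(\theta)|\le\frac{(N|\theta|)^k}{k!}\le\Big(\frac{|\theta|}{\delta}\Big)^k .$$
Use this bound on $[-\delta,\delta]$ and the bound $|g|\le1$ elsewhere. By (3),
$$-2\pi\ln 2t\le\int_{-\pi}^{\pi}\ln|g(\theta)|\,d\theta\le k\int_{-\delta}^{\delta}\ln\frac{|\theta|}{\delta}\,d\theta=-2k\delta=-\frac{2k^2}{eN}.$$
Hence $k^2\le\pi eN\ln 2t$, contrary to the assumption. ∎

Setting $t=N^\epsilon$ gives the bound $O(\sqrt{N(1+\epsilon\log N)})$ of [7], with no need for the restriction $1/2<\epsilon<1$. As $\pi e<9$ and $N\le n-t+1\le n$, the three theorems combine into the main result.

**Corollary 5.** *For $1\le t<n$,*
$$\lfloor\log t\rfloor+2\;\le\; f(n,t)\;\le\;\min\Big\{t+1,\ \big\lceil3\sqrt{n\ln 2t}\,\big\rceil\Big\},$$
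*where the lower bound assumes $t\le n/2$. For a sequence of weight $N-1$, the value $k=\min\{t+1,\lceil3\sqrt{N\ln 2t}\,\rceil\}$ suffices.*

It remains to explain the rounding. The lower bound is printed in [7] as $\log t+2$, although the argument there treats powers of two. The printed form has small exceptions.

**Example 2.** Suppose that a $(3,3)$-confusable pair of length $6$ exists. Its weight is at most $3$, so $P$ is a nonzero integer multiple of $(z-1)^3$. The absolute values of the coefficients of $P$ then sum to at least $8$, which exceeds $2t=6$. Hence $f(6,3)\le3<\log3+2$.

Such exceptions can occur only when $t\le17$ and $n\le 2t+1$. To show this, we use pairs whose lengths grow at a Fibonacci rate. Pairs with this growth are known from [17], [18], and much shorter ones exist for large $k$ [4].

**Theorem 6.** *Let $1\le t\le n/2$. If $n\ge2t+2$ or $t\ge18$, then $f(n,t)\ge\log t+2$.*

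*Proof:* Suppose that $\mathbf x\sim_k\mathbf y$ begin with different symbols, and that $\mathbf x=\mathbf{ac}=\mathbf{cb}$ with $\mathbf a$ nonempty. Then $\mathbf{ax}=\mathbf{xb}$, so $\mathbf{ay}\sim_{k+1}\mathbf{yb}$ by Lemma 2(ii). The new sequences again begin with different symbols. In the table, each row produces the next in this way, up to the order of the pair.

| $k$ | $\mathbf x$ | $\mathbf y$ | length of $\mathbf c$ | zeros, ones |
|---|---|---|---|---|
| 1 | 01 | 10 | 0 | 1, 1 |
| 2 | 0110 | 1001 | 1 | 2, 2 |
| 3 | 0111001 | 1001110 | 2 | 3, 4 |
| 4 | 011101001110 | 100111011001 | 5 | 5, 7 |
| 5 | 1001110110011001110 | 0111010100111011001 | 7 | 8, 11 |
| 6 | 1001110110010111010100111011001 | 0111010100111011001110011001110 | 12 | 13, 18 |

The last row produces a pair for $k=7$ with $21$ zeros and $29$ ones. Doubling then gives, for every $k\ge7$, a pair with fewer than $2^{k-2}$ symbols of each kind.

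Now take $k=\lceil\log t\rceil+1$, so that $t>2^{k-2}$. The $k$-th pair has at most $t$ zeros and at most $t+2$ ones. If $t\ge18$, it has at most $t$ ones. Lemma 2(i) gives $f(n,t)\ge k+1$. ∎

The table also recovers the observation of [7] that Theorem 1 is tight for small $t$, with the condition on $n$ adjusted in view of Example 2.

**Corollary 7.** *For $t=1,2,3,4$ and $n\ge2,4,7,12$, respectively, one has $f(n,t)=t+1$.*

*Proof:* The upper bound is Theorem 1. For $t\le3$, apply Lemma 2(i) to row $t$. For $t=4$, the sequences in row $4$ share the trace $11110111$. By (2), they remain $(4,4)$-confusable after appending $1^{n-12}$. ∎

## III. The Multitrace Upper Bound

Let $f(n,t,M)$ be the least $k$ that suffices when $M$ distinct asymmetric traces of length $n-t$ are given. The traces can be merged as in [7]. A crude count then replaces the estimate on deletion balls used there. We do not treat the multitrace lower bounds of [7].

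**Lemma 8.** *Let $1\le t<n$, $M\ge1$ and $s=\lceil\log M/\log n\rceil$. If $s<t$, then $f(n,t,M)\le f(n,t-s)$.*

*Proof:* Among sequences of equal weight, $\mathbf u$ is an asymmetric trace of $\mathbf v$ exactly when $p_{\mathbf u}\le p_{\mathbf v}$ coefficientwise. Let $\bar{\mathbf x}$ have the same weight as the given traces, and let $p_{\bar{\mathbf x}}$ be the coefficientwise maximum of their polynomials. Then $\bar{\mathbf x}$ is an asymmetric trace of the unknown sequence $\mathbf x$, of some length $n-t+d\le n$.

Each given trace arises from $\bar{\mathbf x}$ by deleting $d$ zeros. Hence $M\le n^d$ and $d\ge s$. Deleting the first $d-s$ zeros of $\bar{\mathbf x}$ yields a known asymmetric trace of $\mathbf x$ of length $n-(t-s)$, to which the single trace result applies. ∎
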